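# Steady States of the Hystery Unit: Convergence under Continuous Periodic Inputs, and Full Memory for Generic Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The hystery unit of Tom and Tenorio converges to a hysteresis loop under a.c. input. This theorem is extended here to every nonconstant continuous periodic input, including inputs of infinite variation, and to all strictly monotone Duhem models with an anhysteretic curve. For the hystery unit, the exact rate of forgetting is found for every continuous input. Under an arithmetic independence condition on the input levels and the coercive parameter, one sample of the steady state determines all past reversals of a piecewise monotone input. This also proves the full memory conjecture for almost all parameters. In contrast, for every positive coercive parameter, the conjecture fails on a dense set of step sizes.

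## Introduction

A model of short term memory should lose its initial state and retain something of its stimulus. Tom and Tenorio [1] proposed a neuron model, the hystery unit, which does both by imitating a magnetic material. Their main theorem says that an input alternating between two fixed levels drives the unit to a steady loop. They also conjectured, after testing sequences of ten steps, that different sequences of up and down steps always leave different outputs.

The unit is a Duhem model, and convergence to a loop has been studied for many such models. Examples are those of Coleman and Hodgdon [2], the semilinear models of Oh and Bernstein [3], and Babuška's model with separated variables [4]. Ikhouane, Mañosa and Pujol [5] describe the loops of the Dahl and LuGre models, for which convergence is known under Lipschitz periodic inputs.

The closest general result is due to Vasquez-Beltran, Jayawardhana and Peletier [6, Propositions 3.5 and 3.6]. For strictly monotone Duhem models they prove convergence to a unique loop, provided that the input is absolutely continuous with one maximum and one minimum per period. They also obtain convergence without uniqueness under weak monotonicity, a case not considered here.

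Theorem 1 below keeps their strict assumptions on the model and asks only continuity of the periodic input. Two classical ideas enter its proof: the Stieltjes formulation for inputs of finite variation (see [7]), and the drift toward the anhysteretic curve under small oscillations (see the treatment of self-magnetization in [8]). Theorem 2 gives the exact rate for the hystery unit.

The later sections ask what the steady state remembers. Theorem 3 shows that, under an independence condition, one value identifies the input up to its timing. Using a transcendental parameter to separate compositions of affine maps is a known device (see [9, Example 3.2]). Here the maps change with the input level, and an algebraic specialization removes this dependence. Theorem 4 shows that the condition cannot simply be dropped. I know of no earlier proof or disproof of the full memory conjecture.

## The Duhem Model and the Hystery Unit

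Let $x$ be the input and $y$ the output, and put $\dot x^\pm=\max(\pm\dot x,0)$. A Duhem model is an equation

$$\dot y=f_+(x,y)\,\dot x^+-f_-(x,y)\,\dot x^-. \tag{1}$$

The following assumption is that of [6].

**(D)** The functions $f_\pm$ are continuous on $\mathbb R^2$. As functions of $y$, $f_+$ is strictly decreasing and $f_-$ is strictly increasing. There is a continuous function $\alpha$, the anhysteretic curve, with $f_+(x,\alpha(x))=f_-(x,\alpha(x))$.

The hystery unit, with coercive parameter $H=H_c>0$ and saturation scaled to one, is the case

$$f_+=(1-y)p(x),\qquad f_-=(1+y)p(-x),\qquad p(x)=1+\tanh(x-H). \tag{2}$$

It satisfies (D) with $\alpha(x)=\sinh 2x/(\cosh 2x+e^{-2H})$. Put $c=e^{2H}$. Integration shows that a monotone run of the input from $\xi$ to $\xi'$, in the direction $s=\pm1$, acts by

$$y\mapsto s+\frac{c+e^{2s\xi}}{c+e^{2s\xi'}}\,(y-s). \tag{3}$$

These are the rising and falling curves of [1].

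Equation 1 has no direct meaning for a general continuous input, so the output is defined by sampling. For a partition $\pi$ of $[0,t]$, let $x_\pi$ be the polygonal interpolant of $x$, and let $y_\pi$ be its output from the given value $y(0)$. Set

$$y(t)=\lim_{\operatorname{mesh}\pi\to0}y_\pi(t). \tag{4}$$

Let $V(r,t)\in[0,\infty]$ be the total variation of $x$ on $[r,t]$, and write $V(t)=V(0,t)$.

**Theorem 1:** *Assume (D), and let $x:[0,\infty)\to\mathbb R$ be continuous.*

*(a) The limit (4) exists for every initial value. It solves Equation 1 if $x$ is locally absolutely continuous. If $V(t)=\infty$, then $y(t)$ is independent of $y(0)$.*

*(b) If $x$ is bounded and $V(t)\to\infty$, then the difference of any two outputs tends to zero.*

*(c) If $x$ is nonconstant and $T$-periodic, there is exactly one $T$-periodic output $y^*$, and $y(t)-y^*(t)\to0$ for every output $y$. If $V(T)=\infty$, then $y(t)=y^*(t)$ for all $t\ge T$.*

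For the hystery unit, define

$$R(x)=\sqrt{\cosh 2x+\cosh 2H},\qquad K(x)=x-\frac12\log\frac{\cosh(x+H)}{\cosh(x-H)},$$

and let $S(t)$ be the total variation of $K\circ x$ on $[0,t]$.

**Theorem 2:** *For every continuous input, bounded or not, two outputs of the hystery unit satisfy $y(t)-\tilde y(t)=\lambda(t)\,[y(0)-\tilde y(0)]$, where*

$$\lambda(t)=\frac{R(x(0))}{R(x(t))}\,e^{-S(t)}. \tag{5}$$

*Moreover,*

$$e^{-2V(t)}\le\lambda(t)\le\frac{R(x(0))}{R(0)}\,e^{-(1-\tanh H)V(t)}, \tag{6}$$

*and neither exponent can be improved. The initial state is therefore forgotten if and only if $V(t)\to\infty$.*

Both proofs use a classical fact. For a continuous function, the sums of absolute increments over partitions tend to the total variation, finite or infinite, as the mesh tends to zero.

## Proof of Theorem 2

The existence of the limit (4) is proved in the next section, independently of this one. Here the formula is derived first, and then the bounds.

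Put

$$\kappa=K'=1-\frac{\sinh 2H}{R^2},\qquad \rho=\frac{R'}{R}=\frac{\sinh 2x}{R^2}.$$

The addition formulas give $p(\pm x)=\kappa(x)\pm\rho(x)$. Thus, for a polygonal input,

$$\frac{d}{dt}(y-\tilde y)=-\big[\kappa(x)|\dot x|+\rho(x)\dot x\big](y-\tilde y). \tag{7}$$

The second term in the bracket integrates to $\log R(x(t))-\log R(x(0))$. Since $\kappa>0$, the first integrates to the sum of the absolute increments of $K\circ x$ over the partition. Letting the mesh tend to zero gives Equation 5.

The bounds (6) follow from

$$1-\tanh H=\kappa(0)\le\kappa\le1,\qquad |\rho|\le1,\qquad R\ge R(0).$$

For $x(t)=t$, the ratio $-\log\lambda(t)/V(t)$ tends to $2$. For an input alternating between $-a$ and $a$, it tends to $K(a)/a$, which approaches $1-\tanh H$ as $a\to0$. Both exponents are therefore sharp. ∎

## Proof of Theorem 1

The proof has four parts. The first gives an estimate for polygonal inputs that does not depend on the number of reversals. The second and third pass to the limit, for finite and infinite variation respectively. The fourth obtains the steady state.

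**Polygonal inputs.** Let $x$ be polygonal with values in a compact interval $I$. Define

$$\Psi(x)=\int_0^x f_+(\xi,\alpha(\xi))\,d\xi,\qquad Z=y-\Psi(x),\qquad \mu=\alpha-\Psi .$$

Then

$$\dot Z=[f_+(x,y)-f_+(x,\alpha(x))]\,\dot x^+-[f_-(x,y)-f_-(x,\alpha(x))]\,\dot x^-. \tag{8}$$

Since $Z-\mu(x)=y-\alpha(x)$, assumption (D) shows that $Z$ moves toward $\mu(x)$ in both directions of the input. Hence $\operatorname{dist}(Z,J)$ is nonincreasing on $[r,t]$ for every closed interval $J\supset\mu(x([r,t]))$.

Taking $J=\mu(I)$ bounds $|y|$ by a constant $M$ that depends only on the model, on $I$, and on a bound for the initial value. Local solutions, which exist by Peano's theorem, are therefore global. Enlarge $M$ so that it also bounds $|\alpha|$ on $I$.

The derivative of the difference $y-\tilde y$ of two outputs is the right side of Equation 8 with $\tilde y$ in place of $\alpha(x)$. Thus $|y-\tilde y|$ is nonincreasing, and solutions are unique.

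For each $\delta>0$, compactness and strict monotonicity give $\omega(\delta)>0$ such that

$$|f_\pm(\xi,\eta)-f_\pm(\xi,\eta')|\ge\omega(\delta)\quad\text{if }\xi\in I,\ |\eta|,|\eta'|\le M,\ |\eta-\eta'|\ge\delta .$$

Let $d$ denote either $|y-\tilde y|$ or $\operatorname{dist}(Z,J)$. While $d\ge\delta$, it decreases at a rate of at least $\omega(\delta)|\dot x|$. Therefore

$$d(t)\le\max\{\delta,\ d(r)-\omega(\delta)V(r,t)\}. \tag{9}$$

**Finite variation.** Now let $x$ be continuous, fix $t$, and consider partitions of $[0,t]$ with mesh tending to zero. The constants above can be chosen uniformly in $\pi$. The variation $V_\pi(r,r')$ of $x_\pi$ tends to $V(r,r')$ for all $r<r'$ in $[0,t]$, since the two end segments contribute $o(1)$.

Suppose that $V(r,t)<\infty$, and that $y_\pi(r)\to\eta$ along a sequence of partitions. On $[r,t]$, the positive and negative variation functions of $x_\pi$ converge pointwise to those of $x$, denoted by $P$ and $N$. The convergence is uniform, because these functions are monotone and their limits are continuous.

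Increments of $y_\pi$ are bounded by a constant times $V_\pi$, so the sequence $y_\pi$ is equicontinuous on $[r,t]$. By the Helly–Bray theorem, each uniform limit point satisfies

$$y(t')=\eta+\int_r^{t'}f_+(x,y)\,dP-\int_r^{t'}f_-(x,y)\,dN. \tag{10}$$

For two continuous solutions of this equation, with any initial values, the chain rule and (D) show that $(y-\tilde y)^2$ is nonincreasing. Hence the solution is unique, the sequence $y_\pi$ converges to it, and $y(t)$ is a 1-Lipschitz function of $\eta$.

Taking $r=0$ proves (a) when $V(t)<\infty$. For absolutely continuous $x$, Equation 10 is Equation 1.

**Infinite variation.** Suppose that $V(t)=\infty$, and let

$$\tau=\sup\{r\in[0,t]:V(r,t)=\infty\}.$$

Given $\varepsilon>0$, put $r=\max(0,\tau-\varepsilon)$ and $r'=\min(t,\tau+\varepsilon)$. Then $V(r,r')=\infty$ and $V(r',t)<\infty$.

Let $J_\varepsilon$ be the image of $[\tau-2\varepsilon,\tau+2\varepsilon]\cap[0,t]$ under $\mu\circ x$. This is a compact interval whose length tends to zero with $\varepsilon$. It contains $\mu(x_\pi([r,r']))$ whenever the mesh is below $\varepsilon$.

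Since $V_\pi(r,r')\to\infty$, Equation 9 shows that every limit point of $y_\pi(r')$ lies in $J_\varepsilon+\Psi(x(r'))$. This holds for every initial value. Now apply the preceding part on $[r',t]$, passing to subsequences on which $y_\pi(r')$ converges. It follows that any two limit points of $y_\pi(t)$, from the same or different initial values, differ by at most the length of $J_\varepsilon$. Letting $\varepsilon\to0$ completes (a).

**The steady state.** For bounded $x$, one function $\omega$ serves for all times, and Equation 9 for $|y-\tilde y|$ passes to the limit (4). If $V(t)\to\infty$, then $\limsup|y-\tilde y|\le\delta$ for every $\delta>0$. This proves (b).

The transition maps $y(r)\mapsto y(t)$ are pointwise limits of 1-Lipschitz maps. They are therefore 1-Lipschitz, and they compose over adjacent time intervals. For $T$-periodic $x$ with range $I$, the map $y(0)\mapsto y(T)$ sends the compact interval $\mu(I)+\Psi(x(0))$ into itself. It has a fixed point, which gives a periodic output $y^*$.

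A nonconstant periodic input has $V(t)\to\infty$, so (b) gives both attraction and uniqueness. The last assertion of (c) follows from (a). ∎

## The Full Memory Conjecture

The rest of the paper concerns the hystery unit. For a step size $a>0$, the conjecture of [1] states that distinct finite sequences of steps $\pm a$, applied from the rest state $(x,y)=(0,0)$, give distinct outputs. The next theorem also allows steps of unequal sizes, and it covers the steady states of Theorem 1.

Let $G$ be an additive subgroup of $\mathbb R$. Consider a continuous, piecewise monotone input whose reversal values lie in $G$. A *$G$-sample* is the output at a time when $x\in G$, in either of two situations:

- the unit was started from rest;
- the input is nonconstant and periodic, and the unit is in its steady state, extended periodically to all past times.

The *record* of the sample is the list $x_0,x_1,x_2,\dots$, consisting of the present input value and then the earlier reversal values, most recent first. In the first situation it ends with the starting value $x_m=0$. In the second it is infinite. The record specifies the past input up to its timing.

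**Theorem 3:** *Suppose that*

*(i) the numbers $e^{2g}$, $g\in G$, are linearly independent over $\mathbb Q$;*

*(ii) $e^{2H}$ is transcendental over the field $\mathbb F$ that they generate.*

*Then two $G$-samples with the same value have the same record.*

The Lindemann–Weierstrass theorem [10, Theorem 1.4] states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. It gives (i) and (ii) for $G=\mathbb Q$ and every irrational algebraic $H>0$. With $H=\sqrt2$, for example, one steady state sample at a rational level identifies a periodic input, up to timing, among all piecewise monotone inputs with rational reversal values. One may also take $G$ to be all real algebraic numbers. Then $\mathbb F$ is countable, so only countably many $H$ are excluded.

Taking $G=a\mathbb Z$ gives the following.

**Corollary:** *The full memory conjecture holds whenever $e^{2a}$ and $e^{2H}$ are algebraically independent, and hence for almost every pair $(a,H)$. In particular, it holds if $a$ and $H$ are algebraic and $a/H$ is irrational. If either parameter is a fixed positive algebraic number, it holds for all but countably many values of the other.*

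## Proof of Theorem 3

The proof has three parts. The sample is first written as a rational function of $c$ and evaluated at zero. The lengths of the runs are then read from that value. Finally, the d.c. bias is recovered.

**Specialization.** Replace $c$ in Equation 3 by an indeterminate $C$. A sample from rest is then $Y(c)$ for some $Y\in\mathbb F(C)$. The same holds for a steady state sample. Indeed, the period ending at the sampling time acts by a map $y\mapsto\sigma y+\sigma'$ with $\sigma,\sigma'\in\mathbb F(C)$, and $Y=\sigma'/(1-\sigma)$.

At $C=0$, a run of length $\ell$ acts by

$$y\mapsto s+e^{-2\ell}(y-s), \tag{11}$$

wherever it takes place. In the periodic case $\sigma(0)=e^{-2W}<1$, where $W\in G$ is the variation over one period. Thus $Y$ is regular at zero in both cases.

Suppose that two samples are equal. By (ii), their rational functions are equal, and so $Y(0)=\tilde Y(0)$.

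**The lengths of the runs.** Let $s$ be the sign of $x_0-x_1$, and put $L_j=\sum_{i=1}^j|x_i-x_{i-1}|$. Iterating Equation 11 shows that $Y(0)$ is the value at $X=e^{-2}$ of

$$F(X)=s\Big[1+\sum_{j\ge1}(-1)^jw_jX^{L_j}\Big]. \tag{12}$$

Here $w_j=2$, except that a finite record ends with $w_m=1$. For an input that has not moved, set $F=0$.

Regard $F$ as a formal series with exponents in $G$. Only finitely many exponents lie below any bound. A periodic input has an even number $\nu$ of reversals per period, and $L_{j+\nu}=L_j+W$ for $j\ge1$. In that case $(1-X^W)F$ is a finite sum.

Multiply $F-\tilde F$ by the factor $1-X^W$ belonging to each of the two records that is periodic. The product is a finite integer combination of powers $X^g$, $g\in G$, and it vanishes at $X=e^{-2}$. By (i), it is formally zero. The multiplication preserves the lowest term of any nonzero series, so $F=\tilde F$.

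The records therefore have the same length, the same directions and the same run lengths. They differ by an additive constant $b$. If they are finite, both end at zero, and $b=0$.

**The bias.** Suppose that the records are infinite and, after exchanging them if necessary, that $b>0$. By Equation 3, both inputs may be retimed to move at unit speed. They are then $x$ and $x+b$, with a common period $W$ and a common sampling time.

Each run preserves $[-1,1]$ and $(-1,1)$, and a rise followed by a fall maps the first interval into the second. Hence $|y^*|<1$. The difference $d=\tilde y^*-y^*$ satisfies

$$\dot d=-\big[p(x+b)\dot x^++p(-x-b)\dot x^-\big]d+h,$$

where

$$h=(1-y^*)[p(x+b)-p(x)]\dot x^++(1+y^*)[p(-x)-p(-x-b)]\dot x^-.$$

Since $p$ is strictly increasing, $h>0$ almost everywhere. As $d=0$ at the sampling time, variation of constants gives $d>0$ one period later. This contradicts periodicity. Thus $b=0$. ∎

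## Effect of Step Size

One might expect full memory on a whole range of step sizes, for instance on all large ones. There is no such range.

**Theorem 4:** *Let $H>0$. Every nonempty open interval in $(0,\infty)$ contains a step size $a$ with the following property. There are an integer $n\ge1$ and distinct step sequences $u,v$, of equal length and each of sum zero, which act identically on all output values when started at $x=na$.*

At such a step size, apply $n$ up steps from rest and then $m$ blocks, each equal to $u$ or $v$. All $2^m$ choices give the same output, so the conjecture fails. The periodic repetitions of $u$ and $v$ also have equal steady state samples with different records.

## Proof of Theorem 4

A change of variable first simplifies the steps. Two sequences are then constructed whose maps have equal slopes. Their remaining difference is shown to change sign as $a$ varies.

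**The steps.** Put $\theta=e^{-2a}$ and

$$\varphi=\tfrac12(1-y)(1+ce^{2x}).$$

By Equation 3, a down step and an up step from $x$ act respectively by

$$\varphi\mapsto1+\theta(\varphi-1),\qquad \varphi\mapsto\Gamma(e^{-2x})\,\varphi, \tag{13}$$

where

$$\Gamma(z)=\frac{(1+cz)(c+\theta z)}{(c+z)(1+c\theta z)}=1+\beta z+O(z^2),\qquad \beta=(c-c^{-1})(1-\theta)>0.$$

Fix a sequence $w$ with $D$ down steps. Let $T_w$ be its affine action on $\varphi$ when started at $x=na$. If the $i$-th step is preceded by $U_i$ up steps and $D_i$ down steps, it starts where $e^{-2x}=\theta^{n+U_i-D_i}$.

Start from $\varphi=1$, and let $n\to\infty$ with $\theta$ fixed. To first order, an up step adds $\beta\theta^{n+U_i-D_i}$ to $\varphi-1$. The later down steps multiply this contribution by $\theta^{D-D_i}$. Therefore

$$T_w(1)=1+\beta\theta^{n+D}Q_w(\theta)+O(\theta^{2n}),\qquad Q_w(\theta)=\sum_{\text{up steps }i}\theta^{U_i-2D_i}. \tag{14}$$

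**The sequences.** Consider the blocks

$$A=(+,-,-,+,+,+),\qquad B=(-,+,+,-,+,+).$$

Each has four up steps and two down steps, so each leaves $U-2D$ unchanged. In both, the up steps start at the relative levels $-a,0,0,a$, in some order. Also,

$$Q_A-Q_B=1-\theta^{-1}-\theta^{-2}+\theta^{-3}=\theta^{-3}(1-\theta)^2(1+\theta). \tag{15}$$

For integers $0<j<k$, define by concatenation

$$u=A^j\,(+)\,B^k\,(-)^{2j+2k+1},\qquad v=B^j\,(+)\,A^k\,(-)^{2j+2k+1}.$$

These sequences are distinct, have equal length, and have sum zero. They have the same number $D$ of down steps, and their up steps start at the same levels, counted with multiplicity. By Equation 13, $T_u$ and $T_v$ have exactly the same slope. Their difference is thus a constant $\Delta_n(\theta)$, which is continuous in $\theta\in(0,1)$.

**The change of sign.** The single up step between the two groups of blocks raises $U-2D$ by one. Hence

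$$Q_u-Q_v=(j-k\theta)(Q_A-Q_B).$$

Equations 14 and 15 now give

$$\lim_{n\to\infty}\theta^{-n}\Delta_n(\theta)=\beta\,\theta^{D-3}(1-\theta)^2(1+\theta)(j-k\theta). \tag{16}$$

Given $0<\theta_1<\theta_2<1$, choose $j/k$ strictly between them. For all large $n$, Equation 16 gives $\Delta_n(\theta_1)>0>\Delta_n(\theta_2)$. Therefore $\Delta_n$ vanishes at some point between $\theta_1$ and $\theta_2$, and at that point $T_u=T_v$. ∎

## Concluding Remarks

Under assumption (D), convergence to a unique steady state requires no condition on a nonconstant periodic input beyond continuity. For the hystery unit the rate is explicit, and under the hypotheses of Theorem 3 the limit identifies the input that produced it.

For every algebraic $H>0$, the step sizes at which the full memory conjecture fails form a countable dense set. Full memory is thus typical, but an arbitrarily small change of step size can destroy it. It is also a property of exact output values: by Equation 6, the influence of the remote past on a bounded input's output decays exponentially with the intervening variation.

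The exceptional parameters have not been classified individually. In particular, Theorem 3 does not apply when $a/H$ is rational. The pairs $H=1$, $a=0.4$ and $H=1$, $a=0.5$ used in the experiments of [1] remain undecided.

## References

1. M. D. Tom and M. F. Tenorio, the source report introducing the hystery unit. See also their article *A neural computation model with short-term memory*, IEEE Trans. Neural Networks 6 (1995).
2. B. D. Coleman and M. L. Hodgdon, *A constitutive relation for rate-independent hysteresis in ferromagnetically soft materials*, Int. J. Engng Sci. 24 (1986).
3. J. Oh and D. S. Bernstein, *Semilinear Duhem model for rate-independent and rate-dependent hysteresis*, IEEE Trans. Automat. Control 50 (2005).
4. F. Ikhouane, *On Babuška's model for asymmetric hysteresis*, Commun. Nonlinear Sci. Numer. Simul. (2021).
5. F. Ikhouane, V. Mañosa and G. Pujol, *Minor loops of the Dahl and LuGre models*, arXiv:1812.00175.
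6. M. A. Vasquez-Beltran, B. Jayawardhana and R. Peletier, *Modeling and analysis of Duhem hysteresis operators with butterfly loops*, arXiv:2107.10101.
7. A. Visintin, *Differential Models of Hysteresis*, Springer, 1994.
8. M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*, Springer, 1989.
9. M. Nicol, N. Sidorov and D. Broomhead, *On the fine structure of stationary measures in systems which contract-on-average*, arXiv:math/0005211.
10. A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.
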